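# The Parida–Sen Variational-like Inequality Directly from Brouwer's Theorem

Claude

*Autonomous unpublished manuscript*

We give a short proof of the existence theorem of Parida and Sen for variational-like inequalities on a compact convex subset of $R^n$. The data are continuous, quasiconvex in the test variable and zero on the diagonal. The multifunction is upper semicontinuous in Berge's sense, with nonempty compact convex values. The proof uses one finite open cover and one application of Brouwer's theorem.

## 1. Introduction

Let $S\subset R^n$ and $C\subset R^p$, let $V$ assign a subset of $C$ to each point of $S$, and let $M:S\times C\to R^n$ and $\eta:S\times S\to R^n$ be maps. The generalized variational-like inequality of Parida and Sen [1] asks for $\bar x\in S$, $\bar y\in V(\bar x)$ with

$$\langle M(\bar x,\bar y),\eta(u,\bar x)\rangle\ge 0\qquad\text{for all }u\in S. \tag{1}$$

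The choice $\eta(u,x)=u-x$ gives

$$\langle M(\bar x,\bar y),u-\bar x\rangle\ge 0\qquad\text{for all }u\in S, \tag{1′}$$

and the further choice $M(x,y)=y$ gives the usual variational inequality for a multifunction.

The main result of [1], Theorem 2 there and below, solves (1) for compact convex $S$ under continuity and quasiconvexity assumptions. Its proof pairs $V$ with a multifunction of minimizers and applies Kakutani's theorem [2]. That proof is brief because the work is done elsewhere. The upper semicontinuity of the minimizers is a case of Berge's maximum theorem [3], and Kakutani's theorem is itself the case $C=S$, $M(x,y)=x-y$ of (1′).

Im and Kim [4] extended the result to Banach spaces, and obtained a variant from Michael's selection theorem and Fan's minimax inequality [5]. Tian [6] treated quasi-variational versions by selection arguments. One can also approximate $V$ by continuous maps as in Cellina [7], apply Fan's inequality to each, and pass to a limit. Gourdel et al. [8] recently took such a route for (1′) with $M(x,y)=y$, using the Hartman–Stampacchia theorem in place of Fan's inequality.

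The proof below starts from Brouwer's theorem, which the result contains as a special case. It needs no fixed point theorem for multifunctions, no maximum, selection or minimax theorem, and no approximation of $V$. The point is that the two ways in which a pair $(x,y)$ can fail to be a solution, by violating the inequality or by having $y\notin V(x)$, fit into a single open cover. The first kind of failure gives a direction in which to move $x$, and the second a direction in which to move $y$.

The ingredients are old, and only their combination into a proof of this theorem is offered as new. Passing from an open cover to a Brouwer map by a partition of unity is the method of Browder [9]. The earlier argument closest in method is Terkelsen's proof [10] of the Kakutani–Fan theorem by these means. The product space is already used in [1], and moving each coordinate toward an improvement of its own goes back to Nash [11] and to Gale and Mas-Colell [12]. Separation by a nearest point is standard; see [13, Proposition 8.38] for a recent use with multifunctions.

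Section 2 contains the proof. In Section 3 we recover Kakutani's theorem and the coercive existence theorem of [1]. Theorems 1–3 are numbered as in [1].

## 2. The Variational-like Inequality

Write $P(C)$ for the family of nonempty compact convex subsets of $C$. Following Berge [3], we call $V:S\to P(C)$ *upper semicontinuous* if $\{x\in S:V(x)\subset O\}$ is open in $S$ for every open set $O$.

For compact $S$, this says exactly that the graph $G=\{(x,y):x\in S,\ y\in V(x)\}$ is compact. Indeed, if $V$ is upper semicontinuous, $(x_k,y_k)\in G$ and $x_k\to x$, then $\operatorname{dist}(y_k,V(x))\to0$, so a subsequence of $(y_k)$ converges to a point of $V(x)$. Conversely, if $G$ is compact, then so is $\{x:V(x)\not\subset O\}$, the projection of $G\setminus(S\times O)$. Remark 2 compares this with the wording of [1].

We use three standard facts.

(a) *Brouwer's theorem.* A continuous map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point.

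(b) If $w$ is the point of a nonempty compact convex set $K$ nearest to $y$, then $\langle w-y,v-y\rangle\ge\|w-y\|^2$ for all $v\in K$. (Differentiate $\|w+t(v-w)-y\|^2$ at $t=0$.)

(c) A finite open cover of a metric space has a partition of unity: continuous nonnegative functions with sum $1$, one for each member of the cover and zero outside it. (Divide the distances to the complements by their sum, taking the distance to the empty set to be $1$.)

**Theorem 1.** *Let $S\subset R^n$ be nonempty, compact and convex, let $C\subset R^p$ be closed and convex, and let $V:S\to P(C)$ be upper semicontinuous. Let $\varphi:S\times C\times S\to R$ be continuous, or merely upper semicontinuous in $(x,y)$ for each value of its third variable. Assume that, for every $(x,y)\in S\times C$,*

(i) *$\varphi(x,y,x)\ge0$,*

(ii) *$u\mapsto\varphi(x,y,u)$ is quasiconvex on $S$.*

*Then some $\bar x\in S$, $\bar y\in V(\bar x)$ satisfy $\varphi(\bar x,\bar y,u)\ge0$ for all $u\in S$.*

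*Proof.* Intersecting $C$ with a closed ball that contains $V(S)$, we may assume that $C$ is compact. For $u\in S$ and $w\in C$, put

$$\begin{aligned}
A(u)&=\{(x,y)\in S\times C:\ \varphi(x,y,u)<0\},\\
B(w)&=\{(x,y)\in S\times C:\ \langle w-y,v-y\rangle>0\ \text{ for all }v\in V(x)\}.
\end{aligned}$$

The set $A(u)$ is open in $S\times C$ by hypothesis. So is $B(w)$, since its complement is a projection of the compact set $\{(x,v,y)\in G\times C:\langle w-y,v-y\rangle\le0\}$.

Suppose the conclusion fails. Then these sets cover $S\times C$. If $y\in V(x)$, the pair $(x,y)$ lies in some $A(u)$. If $y\notin V(x)$, it lies in $B(w)$ by (b), where $w$ is the point of $V(x)$ nearest to $y$.

Take a finite subcover $\{A(u_i)\}\cup\{B(w_j)\}$ and a corresponding partition of unity $\{\alpha_i\}\cup\{\beta_j\}$. The continuous map

$$T(x,y)=\sum_i\alpha_i(x,y)\,(u_i,y)+\sum_j\beta_j(x,y)\,(x,w_j)$$

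sends the convex set $S\times C$ into itself, so by (a) it has a fixed point $(x,y)$. With the weights evaluated at that point,

$$\sum_i\alpha_i\,(u_i-x)=0,\qquad\sum_j\beta_j\,(w_j-y)=0. \tag{2}$$

Pick any $v\in V(x)$. The second equation gives $\sum_j\beta_j\langle w_j-y,v-y\rangle=0$. A term with $\beta_j>0$ would be positive, because then $(x,y)\in B(w_j)$. Hence every $\beta_j$ is zero.

The first equation now says that $x$ is a convex combination of the $u_i$ with $\alpha_i>0$. For these indices $(x,y)\in A(u_i)$, so (ii) yields

$$\varphi(x,y,x)\le\max_{i:\,\alpha_i>0}\varphi(x,y,u_i)<0,$$

contrary to (i). ∎

The main theorem of [1] is a special case.

**Theorem 2** (Parida and Sen). *Take $S$, $C$, $V$ as in Theorem 1, and continuous maps $M:S\times C\to R^n$ and $\eta:S\times S\to R^n$. Assume that, for every $(x,y)\in S\times C$,*

(i) *$\eta(x,x)=0$,*

(ii) *$u\mapsto\langle M(x,y),\eta(u,x)\rangle$ is quasiconvex on $S$.*

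*Then* (1) *has a solution.*

*Proof.* The function $\varphi(x,y,u)=\langle M(x,y),\eta(u,x)\rangle$ meets the hypotheses of Theorem 1. ∎

**Corollary 1.** *With $S$, $C$, $V$, $M$ as in Theorem 2, problem* (1′) *has a solution.*

*Proof.* For $\eta(u,x)=u-x$, condition (i) holds and the function in (ii) is affine. ∎

*Remark 1.* In [1, Theorem 1], $\varphi$ is continuous and the range of $y$ in (i) is not specified. The result holds even if (i) is assumed only for $y\in V(x)$. Applying Theorem 1 to the continuous function $\varphi(x,y,u)-\varphi(x,y,x)$ gives $\bar y\in V(\bar x)$ with $\varphi(\bar x,\bar y,u)\ge\varphi(\bar x,\bar y,\bar x)\ge0$ for all $u\in S$.

*Remark 2.* The definition of upper semicontinuity printed in [1] asks only for a closed graph, but the proof there takes the compactness of $V(S)$ from [3], and so uses Berge's notion. For compact $S$ the two notions agree whenever $V(S)$ is bounded, in particular when $C$ is compact.

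With a closed graph alone, Theorem 2 is false. Take $S=[-1,1]$, $C=R$, $M(x,y)=y$ and $\eta(u,x)=u-x$, with $V(0)=\{1\}$ and $V(x)=\{1/x\}$ for $x\ne0$. The graph is closed, yet (1) fails at $u=-1$ if $\bar x\ge0$, and at $u=1$ if $\bar x<0$.

## 3. Applications

Since Kakutani's theorem was not used above, it can now be deduced.

**Corollary 2** (Kakutani). *If $S\subset R^n$ is nonempty, compact and convex, and $V:S\to P(S)$ is upper semicontinuous, then $\bar x\in V(\bar x)$ for some $\bar x\in S$.*

*Proof.* Apply Corollary 1 with $C=S$ and $M(x,y)=x-y$. Putting $u=\bar y$ in (1′) gives $-\|\bar x-\bar y\|^2\ge0$. ∎

The results of [1] on unbounded sets, complementarity problems and saddle points rely on fixed point theory only through Theorem 2. We record the first of them. The truncation argument is that of [1], with its two cases merged.

**Theorem 3** (Parida and Sen). *Keep the hypotheses of Theorem 2, except that $S$ need only be closed and convex, and the function in* (ii) *is required to be convex. Assume that some $\bar u\in S$ and $r>\|\bar u\|$ satisfy*

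$$\langle M(x,y),\eta(\bar u,x)\rangle\le0\qquad\text{whenever }x\in S,\ \|x\|=r,\ y\in V(x). \tag{3}$$

*Then* (1) *has a solution.*

*Proof.* Theorem 2 gives a solution $(\bar x,\bar y)$ of the problem on $S_r=\{x\in S:\|x\|\le r\}$. The function $f(u)=\langle M(\bar x,\bar y),\eta(u,\bar x)\rangle$ is convex on $S$ and nonnegative on $S_r$. It vanishes at a point of $S$ of norm less than $r$: at $\bar x$ if $\|\bar x\|<r$, and otherwise at $\bar u$, by (3). That point is a local minimizer of $f$ on $S$, hence a global one, so $f\ge0$ on $S$. ∎

## References

1. J. Parida and A. Sen, A variational-like inequality for multifunctions with applications, *J. Math. Anal. Appl.* **124** (1987), 73–81.
2. S. Kakutani, A generalization of Brouwer's fixed point theorem, *Duke Math. J.* **8** (1941), 457–459.
3. C. Berge, "Topological Spaces," Oliver & Boyd, Edinburgh/London, 1963.
4. S.-M. Im and W. K. Kim, A note on a theorem by Parida and Sen, *J. Chungcheong Math. Soc.* **1** (1988), 3–6.
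5. K. Fan, A minimax inequality and applications, in "Inequalities III" (O. Shisha, Ed.), pp. 103–113, Academic Press, New York, 1972.
6. G. Tian, Generalized quasi-variational-like inequality problem, *Math. Oper. Res.* **18** (1993), 752–764.
7. A. Cellina, Approximation of set valued functions and fixed point theorems, *Ann. Mat. Pura Appl.* **82** (1969), 17–24.
8. P. Gourdel, C. Le Van, N.-S. Pham, and C. Tran Viet, Hartman–Stampacchia theorem, Gale–Nikaidô–Debreu lemma, and Brouwer and Kakutani fixed-point theorems, arXiv:2604.05603 (2026).
9. F. E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, *Math. Ann.* **177** (1968), 283–301.
10. F. Terkelsen, A short proof of Fan's fixed point theorem, *Proc. Amer. Math. Soc.* **42** (1974), 643–644.
11. J. Nash, Non-cooperative games, *Ann. of Math.* **54** (1951), 286–295.
12. D. Gale and A. Mas-Colell, An equilibrium existence theorem for a general model without ordered preferences, *J. Math. Econom.* **2** (1975), 9–15.
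13. Nguyen Nhat Huy and Doan Quang Tien, Degree theory and its applications: zeros of continuous maps under a boundary sign condition, arXiv:2612.41146 (2026).
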